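# LIPSCHITZ STABILITY IN SMOOTH SEMI-INFINITE OPTIMIZATION WITHOUT THE REDUCTION ANSATZ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the solution of a nonconvex semi-infinite program in $\mathbb R^n$ is a Lipschitz function of its data. The index set is a compact manifold with corners. The objective is perturbed in $C^2$, and the constraint function is perturbed in $C^k$, $k\ge2$, jointly in the decision variable and the index. For a unique solution we give a point-based sufficient condition. It consists of a constraint qualification, a second-order condition, and a Nürnberger condition in which active indices are counted with multiplicities. The condition is also necessary for every $k$ if the index set has dimension at most one. For $k\le3$ it is necessary in every dimension, provided that strict complementarity holds at active boundary indices. Under this proviso, a problem with at most $n-2$ active indices can be Lipschitz stable under $C^2$ perturbations only if it satisfies the reduction ansatz.

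*2020 Mathematics Subject Classification.* 90C34, 90C31, 49J53.

*Key words and phrases.* Semi-infinite optimization, pseudo-Lipschitz property, Nürnberger condition, reduction ansatz, Hermite interpolation.

## 1. Introduction

Let $B\subset\mathbb R^n$ be a closed ball, let $T$ be a compact $C^\infty$ manifold with corners, and let $k\ge2$ be an integer. The components of $T$ may have different dimensions, including zero. For $p=(f,g)$ in the Banach space $P:=C^2(B)\times C^k(B\times T)$, consider the problem
$$\min f(x)\quad\text{subject to}\quad x\in B,\quad g(x,t)\le0\ \text{ for all }t\in T. \tag{1.1}$$
Denote its solution set by $S(p)$. Fix $\bar p=(\bar f,\bar g)$ and $\bar x\in S(\bar p)\cap\operatorname{int}B$. Local minimizers are covered by taking $B$ small. We want to know exactly when $S$ is pseudo-Lipschitz at $(\bar p,\bar x)$.

Two mechanisms are known to produce this property. The first is the *reduction ansatz* [8]. If every active index is a nondegenerate maximizer of $\bar g(\bar x,\cdot)$, then (1.1) is locally a finite program, to which Robinson's theorem [14] applies.

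The second is the *Nürnberger condition* [13], which forbids Karush–Kuhn–Tucker (KKT) multipliers supported on fewer than $n$ indices. Cánovas, Klatte, López and Parra [4] showed that, together with the Slater condition, it is sufficient for convex problems. They also showed that it is necessary for linear problems when the objective is tilted and the right-hand side is perturbed in $C(T)$. Huy, Wong and Yao [9] extended the sufficiency to prox-regular data with general parameters. Their result needs no smoothness in $t$, but it cannot apply when fewer than $n$ indices are active.

Outside these two situations, the results known to us are of a different kind. Shapiro [16] and Bonnans and Shapiro [3] estimate the distance from perturbed solutions to the nominal one. Klatte [10] studies stable local minimizers, and Rückmann [15] characterizes strong stability in Kojima's sense without the reduction ansatz. The latter property gives local existence, uniqueness and continuity, but no Lipschitz bound. The characterizations of Lipschitz behavior in [1, 6, 7, 11, 12] are formulated for finite-dimensional constraint or parameter spaces.

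We show that both mechanisms are cases of one condition. Each active index receives a multiplicity. When the degeneracy is one-dimensional and of finite order, this multiplicity is half the order of contact, rounded up. The condition concerns the constraint gradients and their derivatives in $t$ up to these multiplicities, as in Hermite interpolation.

Together with uniqueness of the solution, a constraint qualification and a second-order condition, it is always sufficient. Theorem 4.1 shows that this combination is also necessary under an assumption (A) on the active indices. Assumption (A) holds in each of these cases:

- $\dim T\le1$ and $k\ge2$ is arbitrary;
- $k\in\{2,3\}$, and strict complementarity holds in $\max_{t\in T}\bar g(\bar x,t)$ at the active boundary indices.

No assumption is made on the number of active indices or multipliers. We do not obtain a characterization when (A) fails.

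Section 2 defines the multiplicities and states the conditions. Section 3 proves a Lipschitz estimate for stationary points. Section 4 contains the characterization and two examples. Section 5 treats general parametrizations, $C^2$ perturbations, and one-sided polynomial approximation.

## 2. Basic definitions and preliminaries

The map $S$ is *pseudo-Lipschitz* at $(\bar p,\bar x)$ if there are $\ell>0$ and open neighborhoods $U$ of $\bar p$ and $V$ of $\bar x$ such that
$$d(x,S(p'))\le\ell\|p'-p\|\qquad(p,p'\in U,\ x\in S(p)\cap V).$$
Neighborhoods and limits of parameters always refer to the norm of $P$. We also use the weaker norm
$$\|p\|_*:=\|f\|_{C^1(B)}+\|g\|_{C^{k-1}(B\times T)}.$$

Let $x\in\operatorname{int}B$ be feasible for $p$. A *multiplier* of $(p,x)$ is a finitely supported nonnegative measure $\mu$ on $\{t\mid g(x,t)=0\}$ such that
$$\nabla f(x)+\int\nabla_xg(x,t)\,d\mu(t)=0.$$
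If one exists, the pair $(p,x)$ is *stationary*. By Carathéodory's theorem there is then a multiplier with at most $n$ atoms. Put
$$a(t):=\nabla_x\bar g(\bar x,t),\qquad \bar s(t):=-\bar g(\bar x,t),\qquad \bar T:=\{t\in T\mid\bar s(t)=0\}.$$
A finite set $E\subset\bar T$ is a *KKT set* if $-\nabla\bar f(\bar x)\in\operatorname{cone}a(E)$, where $\operatorname{cone}\emptyset=\{0\}$.

For smooth data, the constraint qualification of [9] reads

**(CQ)** $\quad0\notin\operatorname{co}a(\bar T)$.

Equivalently, some $\zeta$ satisfies $\langle a(t),\zeta\rangle<0$ on $\bar T$. We use two standard consequences [3, 8]. For $(p,x)$ near $(\bar p,\bar x)$, local optimality implies stationarity. Moreover, the multipliers of such pairs have uniformly bounded mass.

**Valleys.** Let $t\in\bar T$, and choose a chart that sends $t$ to the origin of $\mathbb R^d\times\mathbb R^e_+$. Call the first $d$ coordinates *free*. At the origin, $\bar s$ has zero gradient and positive semidefinite Hessian in the free coordinates. Its other partial derivatives are nonnegative, and *strict complementarity* means that they are all positive.

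After a linear change of the free coordinates, divide the coordinates into three groups:

- $z$ consists of the half-line coordinates in which $\bar s$ has a positive partial derivative;
- $y$ consists of free coordinates on a complement of the kernel of the Hessian;
- $\sigma$ consists of the coordinates on that kernel and the remaining half-line coordinates.

The number $\kappa(t)$ of coordinates in $\sigma$ is the *defect* of $t$. The reduction ansatz says that $\kappa=0$ on $\bar T$.

Take a small coordinate box and a function $s$ that is $C^k$-close to $\bar s$. On the box, $s$ is increasing in $z$ and uniformly strongly convex in $y$. Hence, for small $\sigma$, the function $s(\sigma,\cdot,\cdot)$ has a unique minimizer $(y_s(\sigma),0)$, determined by $\nabla_ys=0$. We call
$$\gamma_s(\sigma):=(\sigma,y_s(\sigma),0)$$
the *valley* of $s$, and we write $\gamma:=\gamma_{\bar s}$. If $s\ge0$, all zeros of $s$ near $t$ lie on its valley.

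By the implicit function theorem, $\gamma_s$ is of class $C^{k-1}$. The function $s\circ\gamma_s$ is of class $C^k$, because its gradient is $(\nabla_\sigma s)\circ\gamma_s$. In these respective norms, both depend continuously on $s\in C^k$.

**Multiplicities.** An active index $t$ is *flat* if $\kappa(t)\ge1$ and all derivatives of $\bar s\circ\gamma$ of order at most $k$ vanish at $0$. It is *wild* if it is flat or $\kappa(t)\ge2$. If $\kappa(t)=1$ and $t$ is not flat, let $j(t)\le k$ be the order of the first nonzero derivative of $\bar s\circ\gamma$ at $0$. Define
$$m(t):=\begin{cases}\lceil j(t)/2\rceil&\text{if }\kappa(t)=1\text{ and }t\text{ is not flat},\\ k&\text{if }\kappa(t)=1\text{ and }t\text{ is flat},\\ 1&\text{if }\kappa(t)\ne1.\end{cases}$$
Put $a_0(t):=a(t)$. If $\kappa(t)=1$, put also $a_l(t):=(a\circ\gamma)^{(l)}(0)$ for $1\le l\le k-1$. On an interval these are, up to sign, the ordinary derivatives of $a$.

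**Definition 2.1.** A *pattern* is a function $r:\bar T\to\{0,1,2,\dots\}$ such that $r\le m$ and $\{t\mid r(t)>0\}$ is a KKT set. Its *size* is $|r|:=\sum_tr(t)$. Its *vectors* are the $|r|$ vectors $a_l(t)$ with $0\le l<r(t)$. It is *saturated* if $r(t)=m(t)$ for some wild index $t$.

The Nürnberger condition with multiplicities has two parts.

**(N1)** The vectors of every pattern with $|r|\le n$ are linearly independent.

**(N2)** No saturated pattern has $|r|<n$.

Every KKT set contains a KKT set with at most $n$ elements. So every pattern of size at least $n$ dominates a pattern of size exactly $n$. Consequently,
$$\text{under (N1), the vectors of every pattern with }|r|\ge n\text{ span }\mathbb R^n. \tag{2.1}$$

For a multiplier $\mu$ of $(\bar p,\bar x)$ and for $t\in\bar T$, put
$$H_\mu:=\nabla^2\bar f(\bar x)+\int\nabla^2_{xx}\bar g(\bar x,t)\,d\mu(t),\qquad q_t(\xi):=\sup_{v\in\mathbb R^d}\big\{2\langle\partial_va(t),\xi\rangle-\partial_v^2\bar s(t)\big\}.$$
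Here $v$ runs over the free directions at $t$. The number $q_t(\xi)\in[0,\infty]$ is a form of the usual curvature term of semi-infinite programming; compare [3, 15]. The second-order condition is the following.

**(SO)** For every multiplier $\mu$ of $(\bar p,\bar x)$ and every $\xi\ne0$ orthogonal to $a(\operatorname{supp}\mu)$,
$$\langle\xi,H_\mu\xi\rangle+\int q_t(\xi)\,d\mu(t)>0.$$

## 3. A Lipschitz estimate for stationary points

**Theorem 3.1.** *Suppose that* (CQ), (N1), (N2) *and* (SO) *hold. Then there is $\ell>0$ such that*
$$|x'-x|\le\ell\|p'-p\|_*$$
*for all stationary pairs $(p,x)$ and $(p',x')$ sufficiently close to $(\bar p,\bar x)$.*

The proof uses an elementary lemma. Its first assertion is familiar from sublevel set estimates; compare [5].

**Lemma 3.2.** *Let $J$ be a compact interval, and let $w\in C^j(J)$ satisfy $|w^{(j)}|\ge c>0$. Then there are $\tau_1,\dots,\tau_j\in J$ such that*
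$$|w(\sigma)|\ge\frac c{j!}\prod_{i=1}^j|\sigma-\tau_i|\qquad(\sigma\in J).$$
*If $w\ge0$, one can arrange that each interior point of $J$ occurs an even number of times among the $\tau_i$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $\tau$ minimize $|w|$ on $J$. Either $w(\tau)=0$ or $w$ has constant sign. In both cases
$$|w(\sigma)|\ge|w(\sigma)-w(\tau)|=|\sigma-\tau|\,|w_1(\sigma)|,\qquad w_1(\sigma):=\int_0^1w'(\tau+\theta(\sigma-\tau))\,d\theta.$$
Since $w^{(j)}$ has constant sign, $|w_1^{(j-1)}|\ge c/j$. This gives the first assertion.

Now let $w\ge0$. If $\tau$ is an endpoint, one of $\pm w_1$ is nonnegative, and we apply the induction hypothesis to it. If $\tau$ is interior, then $w'(\tau)=0$, so $j\ge2$. A second division gives $w-w(\tau)=(\sigma-\tau)^2w_2$, where $w_2\ge0$ and $|w_2^{(j-2)}|\ge c/(j(j-1))$. Apply the induction hypothesis to $w_2$. □

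*Proof of Theorem 3.1.* Suppose that the assertion fails. Then there are sequences of stationary pairs $(p,x)$ and $(p',x')$, both tending to $(\bar p,\bar x)$, such that
$$\rho:=|x'-x|>0,\qquad\|p'-p\|_*=o(\rho).$$
We suppress the sequence index and pass to subsequences freely. In this proof a prime marks the second problem.

Choose multipliers $\mu,\mu'$ with at most $n$ atoms each. We may assume that their atoms and weights converge, and that $(x'-x)/\rho\to\xi$ with $|\xi|=1$. Let $E\subset\bar T$ be the finite set of limits of atoms. The limit measures $\bar\mu,\bar\mu'$ are multipliers of $(\bar p,\bar x)$.

*Step 1: basic identities.* Put
$$s:=-g(x,\cdot),\quad s':=-g'(x',\cdot),\quad h:=s'-s,\quad\tilde a:=\nabla_xg(x,\cdot),\quad\varphi:=\langle a,\xi\rangle.$$
Then $s,s'\to\bar s$ in $C^k(T)$ and $\tilde a\to a$ in $C^{k-1}(T)$. Integrating $\nabla_xg$ from $x$ to $x'$ gives
$$h=-\langle\tilde a,x'-x\rangle+o(\rho)=-\rho\varphi+o(\rho)\quad\text{in }C^{k-1}(T). \tag{3.1}$$
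Let $\nu:=\mu'-\mu$, and let $N$ be the norm of $\nu$ in the dual of $C^{k-1}(T)$. Subtracting the two stationarity equations gives
$$\int\tilde a\,d\nu=-\rho H_{\bar\mu'}\xi+o(\rho). \tag{3.2}$$
On $\operatorname{supp}\mu$ we have $h=s'\ge0$, and on $\operatorname{supp}\mu'$ we have $h=-s\le0$. Therefore (3.1) and (3.2) yield
$$W:=\int|h|\,d(\mu+\mu')=-\int h\,d\nu=-\rho^2\langle\xi,H_{\bar\mu'}\xi\rangle+o(\rho^2)+o(\rho)N. \tag{3.3}$$
The main task is to prove that $N=O(\rho)$.

*Step 2: a pattern orthogonal to $\xi$.* The signs of $h$ show that $\varphi\le0$ on $\operatorname{supp}\bar\mu$ and $\varphi\ge0$ on $\operatorname{supp}\bar\mu'$. Both $\int\varphi\,d\bar\mu$ and $\int\varphi\,d\bar\mu'$ equal $-\langle\nabla\bar f(\bar x),\xi\rangle$. Hence $\varphi$ vanishes on both supports.

For $t\in E$, let $r(t)$ be the largest integer $r\le m(t)$ such that $\langle a_l(t),\xi\rangle=0$ for all $l<r$. Put $r=0$ outside $E$. The support of $r$ contains those of $\bar\mu$ and $\bar\mu'$, so $r$ is a pattern.

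Its vectors are orthogonal to $\xi$, and (2.1) gives $|r|<n$. By (N1) these vectors are independent. In particular $\bar\mu=\bar\mu'$. By (N2), $r$ is not saturated. It follows that $r(t)\le k-1$ for all $t$, and that $r(t)=0$ whenever $\kappa(t)\ge2$.

*Step 3: the estimate of $N$.* Put $\varepsilon:=\rho+W/\rho$. For $t\in E$, let $\mu_t,\mu_t'$ be the parts of $\mu,\mu'$ formed by the atoms that tend to $t$.

We claim that there are numbers $c_{t,l}$ and uniformly bounded linear functionals $D_{t,l}$ on $C^{k-1}(T)$, for $0\le l<r(t)$, such that
$$\Big\|\mu_t'-\mu_t-\sum_{l<r(t)}c_{t,l}D_{t,l}\Big\|_{(C^{k-1})^*}=O(\varepsilon),\qquad D_{t,l}\tilde a\to\frac{a_l(t)}{l!}. \tag{3.4}$$

If $r(t)=0$, then $\varphi(t)\ne0$, so $|h|/\rho$ is bounded away from zero near $t$. The mass of $\mu_t+\mu_t'$ is then $O(W/\rho)$, which proves (3.4).

Let $r:=r(t)\ge1$, so that $\kappa(t)\le1$. The atoms of $\mu_t$ lie on the valley $\gamma_s$. At an atom $(\sigma,y,0)$ of $\mu_t'$ we have $\nabla_ys=-\nabla_yh=O(\rho)$. By strong convexity in $y$, this atom is within $O(\rho)$ of $\gamma_s(\sigma)$. Moving each atom to $\gamma_s(\sigma)$ therefore changes $\mu_t'-\mu_t$ by $O(\rho)$ in the dual norm. If $\kappa(t)=0$, the valley is a single point, and evaluation at this point serves as $D_{t,0}$.

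Suppose that $\kappa(t)=1$. From now on in this step, regard $\mu_t,\mu_t'$ as measures in the scalar variable $\sigma$. Since $\|h\|_{C^1}=O(\rho)$ and the valley minimizes $s$ for fixed $\sigma$,
$$\int|h\circ\gamma_s|\,d(\mu_t+\mu_t')\le W+O(\rho^2),\qquad\int s\circ\gamma_s\,d(\mu_t+\mu_t')\le W. \tag{3.5}$$
We construct $\Pi(\sigma)=\prod_{i=1}^r(\sigma-\tau_i)$, with roots in the domain of $\gamma_s$ and tending to $0$, such that
$$\int|\Pi|\,d(\mu_t+\mu_t')=O(\varepsilon). \tag{3.6}$$
We apply Lemma 3.2 on a fixed small interval that is a neighborhood of $0$ in this domain. We may assume that the roots it supplies converge. A root with nonzero limit can be replaced by $0$ without spoiling the inequality at the atoms, since the atoms tend to $0$.

If $r<m(t)$, then $(\varphi\circ\gamma)^{(r)}(0)\ne0$. By (3.1), the lemma applies to $w=h\circ\gamma_s/\rho$ with $j=r$. The first inequality in (3.5) then gives (3.6).

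If $r=m(t)$, then $t$ is not flat. Apply the lemma to $w=s\circ\gamma_s\ge0$ with $j=j(t)$. At the atoms we obtain $w\ge c|\sigma|^iQ(\sigma)^2$, where $c>0$ is fixed, $Q$ is monic with roots tending to $0$, and $i+2\deg Q=j(t)$. The polynomial $\Pi:=\sigma^{\lceil i/2\rceil}Q$ has degree $\lceil j(t)/2\rceil=r$, and $c\Pi^2\le w$ at the atoms. By (3.5) and the Cauchy–Schwarz inequality, the integral in (3.6) is $O(\sqrt W)$. Since $\sqrt W\le\varepsilon$, (3.6) holds again.

For $u\in C^{k-1}(T)$, let $D_{t,l}u$ be the divided difference of $u\circ\gamma_s$ at $\tau_1,\dots,\tau_{l+1}$. These functionals are uniformly bounded and have the limit property in (3.4). Because $r\le k-1$, Newton's interpolation formula gives
$$u(\gamma_s(\sigma))=\sum_{l<r}(D_{t,l}u)\prod_{i=1}^{l}(\sigma-\tau_i)+O\big(\|u\|_{C^{k-1}}|\Pi(\sigma)|\big).$$
Integrating against $\mu_t'-\mu_t$ and using (3.6) proves the claim.

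Sum (3.4) over $t\in E$ and apply the result to the components of $\tilde a$. By (3.2),
$$\sum_{t,l}c_{t,l}D_{t,l}\tilde a=O(\varepsilon).$$
The vectors $D_{t,l}\tilde a$ converge to an independent family, so every $c_{t,l}$ is $O(\varepsilon)$. Thus $N=O(\rho+W/\rho)$. On the other hand, (3.3) gives $W/\rho=O(\rho)+o(1)N$. Hence $N=O(\rho)$, and (3.3) becomes
$$W/\rho^2\to-\langle\xi,H_{\bar\mu}\xi\rangle. \tag{3.7}$$

*Step 4: the curvature term.* Let $t\in\operatorname{supp}\bar\mu$, and let $v$ be a free direction at $t$. If $\tau$ is an atom of $\mu$ tending to $t$, then $\partial_vs(\tau)=0$. So $\partial_vs'(\tau)=-\rho\,\partial_v\varphi(t)+o(\rho)$. Expanding the inequality $s'(\tau+\rho v)\ge0$ gives
$$|h(\tau)|=s'(\tau)\ge\rho^2\big(\partial_v\varphi(t)-\tfrac12\partial_v^2\bar s(t)+o(1)\big).$$
At an atom $\tau$ of $\mu'$ tending to $t$, the same bound for $|h(\tau)|$ follows from $s(\tau-\rho v)\ge0$.

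Sum these bounds with the weights of the atoms, pass to the limit, and take the supremum over $v$ for each $t$. This gives
$$\liminf W/\rho^2\ge\int q_t(\xi)\,d\bar\mu(t).$$
Together with (3.7), this contradicts (SO). □

## 4. Characterization of the pseudo-Lipschitz property

For the converse we use the following assumption.

**(A)** Every active index of defect at least two is flat and satisfies strict complementarity.

It is vacuous if $\dim T\le1$. It also holds if $k\le3$ and all active indices satisfy strict complementarity. Indeed, $\bar s\circ\gamma$ is then nonnegative on a full neighborhood of $0$ and has zero Hessian at $0$. When $k=3$, its third derivatives at $0$ must therefore vanish too.

**Theorem 4.1.** *Let $\bar x\in S(\bar p)\cap\operatorname{int}B$, and assume* (A). *The following statements are equivalent:*

(a) *$S$ is pseudo-Lipschitz at $(\bar p,\bar x)$;*

(b) *on a neighborhood of $\bar p$ in $P$, the map $S$ is single-valued and Lipschitz with respect to $\|\cdot\|_*$;*

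(c) *$S(\bar p)=\{\bar x\}$, and* (CQ), (N1), (N2) *and* (SO) *hold.*

*The implications* (c)⇒(b)⇒(a) *do not require* (A).

Three lemmas prepare the proof. The last assertion of the first one has a counterpart in the theory of full stability [12].

**Lemma 4.2.** *Suppose that* (a) *holds. Then $S$ is single-valued and Lipschitz near $\bar p$, and* (CQ) *holds. Moreover, $S(p)=\{\bar x\}$ whenever $p$ is close to $\bar p$ and $(p,\bar x)$ is stationary.*

*Proof.* Let $p\in U$ and $x\in S(p)\cap V$. Suppose that $S(p)$ contains another point $\tilde x$. For $\theta>0$, every solution for $(f-\theta|\cdot-x|^2,g)$ has distance at least $|\tilde x-x|$ from $x$. This contradicts (a) as $\theta\downarrow0$. Since $S(p)$ meets $V$ for $p$ near $\bar p$, the first assertion follows.

The solution $x_\theta$ for $(\bar f,\bar g+\theta)$ satisfies $|x_\theta-\bar x|=O(\theta)$. Any cluster point $\zeta$ of $(x_\theta-\bar x)/\theta$, as $\theta\downarrow0$, satisfies $\langle a(t),\zeta\rangle\le-1$ on $\bar T$. This proves (CQ).

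Let $(p,\bar x)$ be stationary, with $p$ near $\bar p$. The multipliers are uniformly bounded. So Taylor's formula for the Lagrangian gives $R>0$, independent of $p$, such that
$$f(x)\ge f(\bar x)-\tfrac R4|x-\bar x|^2\quad\text{for all }x\text{ feasible for }p.$$
Thus $\bar x$ is the only feasible minimizer of $f+\frac R2|\cdot-\bar x|^2$.

Fix a small $\theta>0$, independent of $p$. For $|v|\le\theta$, let $M(v)$ be the solution for $(f-\langle v,\cdot\rangle,g)$. The map $M$ is continuous, and optimality gives $\langle M(v)-M(0),v\rangle\ge0$. If $p$ is close enough to $\bar p$, then for $|v|=\theta$,
$$\langle v/R+M(v)-\bar x,\,v\rangle\ge\theta^2/R-\theta|M(0)-\bar x|>0.$$
By Brouwer's theorem, $v+R(M(v)-\bar x)=0$ for some $v$.

The point $M(v)$ minimizes $f-\langle v,\cdot\rangle$ on the feasible set. It also minimizes $\langle v,\cdot\rangle+\frac R2|\cdot-\bar x|^2$ on $\mathbb R^n$. Hence it minimizes their sum on the feasible set, so $M(v)=\bar x$ and $v=0$. □

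**Lemma 4.3.** *Suppose that* (a) *holds, and let $E$ be a KKT set. Let $g_i\to\bar g$ in $C^k$, with $g_i(\bar x,\cdot)\le0$. Let $I_i$ be a set of at most $n$ zeros of $g_i(\bar x,\cdot)$, and assume that $d(t,I_i)\to0$ for each $t\in E$. Then for every $\beta\in C^k(T)$ there is a bounded sequence $\eta_i\in\mathbb R^n$ such that, for large $i$,*
$$\langle\nabla_xg_i(\bar x,t),\eta_i\rangle=\beta(t)\qquad(t\in I_i). \tag{4.1}$$

*Proof.* Take a multiplier supported in $E$ and move its atoms to nearest points of $I_i$. After adding to $\bar f$ a linear function that tends to zero, we obtain stationary pairs $((f_i,g_i),\bar x)$ with multipliers supported in $I_i$. Fix a large $i$ and omit the subscript. We solve (4.1) with $|\eta|\le\ell\|\beta\|_{C^k}$, where $\ell$ does not depend on $i$.

First suppose that $I$ is the entire active set, that its gradients are independent, and that the multiplier is positive at every point of $I$. By Lemma 4.2, $S(f,g)=\{\bar x\}$. Let $x_\theta$ be the solution for $(f,g-\theta\beta)$. Along a sequence $\theta\downarrow0$, we have $(x_\theta-\bar x)/\theta\to\eta$ with the required bound. Feasibility gives "$\le$" in (4.1).

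Multipliers at $x_\theta$ with at most $n$ atoms converge to the unique multiplier at $\bar x$. Hence each $t\in I$ is a limit of active indices $t_\theta$. For these,
$$\theta\beta(t_\theta)=g(x_\theta,t_\theta)\le g(x_\theta,t_\theta)-g(\bar x,t_\theta).$$
Dividing by $\theta$ and passing to the limit gives "$\ge$".

In general, choose a smooth $\omega\ge0$ on $T$ that vanishes exactly on $I$. Choose a smooth $\alpha:T\to\mathbb R^n$ whose values on $I$ are independent. For small $\lambda>0$, replace $g$ by
$$g(x,t)-\lambda\omega(t)+\lambda\langle\alpha(t),x-\bar x\rangle.$$
Increase the weight at each point of $I$ by $\lambda$, and restore stationarity by adding a linear function of size $O(\lambda)$ to $f$. The new gradients on $I$ are independent for all but finitely many $\lambda$. Apply the first case and let $\lambda\downarrow0$. □

To treat all flat indices alike, we use *arcs*. If $\kappa(t)=1$, the arc at $t$ is the valley $\gamma$. If $t$ is flat and $\kappa(t)\ge2$, an arc is any $C^{k-1}$ curve through $t$ in the valley that is parametrized by one of the coordinates in $\sigma$. We denote the chosen arc by $\gamma^t$, so that $\gamma^t(0)=t$. If $\kappa(t)=0$, only $\gamma^t(0):=t$ is used.

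**Lemma 4.4.** *Let $E\subset\bar T$ be finite, and choose an arc at each flat index in $E$. For $t\in E$, let $r(t)$ be a positive integer, with $r(t)\le m(t)$ unless $t$ is flat. Assume* (A). *Then there are functions $s_\delta\ge0$ that tend to $\bar s$ in $C^k(T)$ as $\delta\downarrow0$ and vanish on*
$$I_\delta:=\{\gamma^t(l\delta)\mid t\in E,\ 0\le l<r(t)\}.$$

*Proof.* We work in disjoint coordinate boxes around the points of $E$. No change is needed where $\kappa(t)=0$. Otherwise put $\hat s:=\bar s\circ\gamma$.

If $t$ is flat, put $Q_\delta:=0$. If not, write the Taylor polynomial of degree $k$ of $\hat s$ as $\sigma^ju(\sigma)$, where $j=j(t)$ and $u(0)>0$. With $m=m(t)$, put
$$Q_\delta(\sigma):=u(\sigma)\,\sigma^{j-2m+2}\prod_{l=1}^{m-1}(\sigma-l\delta)^2.$$
The exponent $j-2m+2$ is $1$ or $2$, and it can be $1$ only if $\sigma$ is a half-line coordinate. Thus $Q_\delta\ge0$ near $0$. In both cases $Q_\delta$ tends to the Taylor polynomial of $\hat s$ as $\delta\downarrow0$.

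Let $\chi$ be a smooth cutoff with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$s^*:=\hat s+\chi(\sigma/\theta)(Q_\delta-\hat s).$$
For small $\theta$ this is a convex combination of nonnegative functions. If $\theta=\theta(\delta)$ tends to zero slowly enough, Taylor's theorem gives $s^*\to\hat s$ in $C^k$, and $s^*$ vanishes at the required points.

Finally, add $\chi_1(y,z)(s^*-\hat s)(\sigma)$ to $\bar s$, where $\chi_1$ is a fixed cutoff supported in the box and equal to $1$ near $0$. Where $\chi_1=1$, the result is at least $s^*$, with equality on the valley. On the rest of the support of the added term, $\bar s$ is bounded below by a positive constant. So the result is nonnegative for small $\delta$. □

*Proof of Theorem 4.1.* (c)⇒(b). With $\zeta$ as after (CQ), the point $\bar x+\theta\zeta$ is strictly feasible for $\bar p$ when $\theta>0$ is small. It therefore remains feasible for $p$ near $\bar p$. By compactness, $S(p)\ne\emptyset$, and every cluster point of solutions as $p\to\bar p$ belongs to $S(\bar p)=\{\bar x\}$. So for $p$ near $\bar p$, all solutions are close to $\bar x$ and stationary. Theorem 3.1 gives (b).

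(b)⇒(a) is immediate.

(a)⇒(c). Lemma 4.2 gives $S(\bar p)=\{\bar x\}$ and (CQ).

In Steps 1 and 2 we allow a larger class of patterns. At an index of defect at least two, which is flat by (A), we choose any arc. We then permit $r(t)\le k$ and use the vectors $a_l(t):=(a\circ\gamma^t)^{(l)}(0)$.

*Step 1: every such pattern with $|r|\le n$ has independent vectors.* Take $I_\delta$ and $s_\delta$ from Lemma 4.4, and apply Lemma 4.3 to $g_\delta:=\bar g+\bar s-s_\delta$. For each $\beta$ we obtain bounded vectors $\eta_\delta$ with $\langle a,\eta_\delta\rangle=\beta$ on $I_\delta$. Taking divided differences along the arcs and passing to a cluster point $\eta$, we get
$$\langle a_l(t),\eta\rangle=(\beta\circ\gamma^t)^{(l)}(0)\qquad(0\le l<r(t)).$$
The right-hand sides can be prescribed arbitrarily, by taking $\beta$ near $t$ to be a polynomial in the coordinate that parametrizes the arc. Hence the vectors are independent. This proves (N1), and it proves (2.1) for the larger class.

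*Step 2: no such pattern has $|r|<n$ and $r(t)=k$ at a flat index $t$.* Suppose that one does. Apply Lemma 4.4 with $k+1$ points $t_l:=\gamma^t(l\delta)$, $0\le l\le k$, at this index. The set $I_\delta$ still has at most $n$ elements.

Let $A$ be the Taylor polynomial of degree $k-1$ of $a\circ\gamma^t$. Then $e_l:=A(l\delta)-a(t_l)=o(\delta^{k-1})$. In the chart at $t$, add to $g_\delta(x,\tau)$ the function
$$\sum_{l=0}^k\langle e_l,x-\bar x\rangle\,\chi\Big(\frac{x-\bar x}\delta,\frac{\tau-t_l}\delta\Big),$$
where $\chi$ is smooth, is supported in the ball of radius $1/2$, and satisfies $\chi(0)=1$.

This function has $C^k$ norm $O(\delta^{1-k}\max_l|e_l|)=o(1)$, and it vanishes at $x=\bar x$. It changes the constraint gradient at $t_l$ to $A(l\delta)$. By Lemma 4.3, some polynomial $\langle A(\sigma),\eta\rangle$ of degree less than $k$ agrees with $\sigma^k$ at $k+1$ points. This is impossible.

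*Step 3: proof of* (N2). By Step 2, it remains to exclude a KKT set $E$ with $|E|<n$ that contains an index $t$ with $\kappa(t)\ge2$. By (A), the valley at $t$ is defined on a full neighborhood of $0$ in $\mathbb R^{\kappa(t)}$. For $\xi\perp a(E)$, the function $\varphi_\xi:=\langle a\circ\gamma,\xi\rangle$ is of class $C^{k-1}$ and vanishes at $0$.

Suppose that $\nabla\varphi_\xi(0)\ne0$ for some such $\xi$. Then there is an arc along which $\varphi_\xi$ vanishes. Consider the pattern equal to $k$ at $t$ and to $1$ on $E\setminus\{t\}$. Its vectors are orthogonal to $\xi$, so its size is less than $n$ by Step 1. This contradicts Step 2.

Otherwise, $a_1(t)\in\operatorname{span}a(E)$ for every arc. The pattern equal to $2$ at $t$ and to $1$ on $E\setminus\{t\}$ then has size at most $n$ and dependent vectors. This contradicts Step 1.

*Step 4: proof of* (SO). Let $\mu$ be a multiplier with support $D$, and let $0\ne\xi\perp a(D)$. By (2.1) and (N1), the vectors $a(t)$, $t\in D$, are independent.

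Choose a smooth $\omega\ge0$ that vanishes exactly on $D$. Near each $t\in D$, let it be the sum of the squares of the free coordinates plus the sum of the half-line coordinates. For small $\theta>0$, put
$$p_\theta:=(\bar f-\theta|\cdot-\bar x|^2,\ \bar g-\theta\omega).$$
The pair $(p_\theta,\bar x)$ is stationary, so $\bar x\in S(p_\theta)$ by Lemma 4.2.

The active set for $p_\theta$ is $D$, and all its indices now have defect zero. Near $\bar x$, the constraints are therefore equivalent to $G_t(x)\le0$, $t\in D$, where $G_t(x)$ is the maximum of $\bar g(x,\cdot)-\theta\omega$ near $t$. By the implicit function theorem, $G_t$ is of class $C^2$, $\nabla G_t(\bar x)=a(t)$, and
$$\langle\xi,\nabla^2G_t(\bar x)\xi\rangle=\langle\xi,\nabla^2_{xx}\bar g(\bar x,t)\xi\rangle+\max_v\big\{2\langle\partial_va(t),\xi\rangle-\partial_v^2\bar s(t)-2\theta|v|^2\big\}.$$
The maximum is at most $q_t(\xi)$. The second-order necessary condition for a finite program with independent active gradients now gives
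$$\langle\xi,H_\mu\xi\rangle+\int q_t(\xi)\,d\mu(t)\ge2\theta|\xi|^2>0.$$
This proves (SO). □

The next examples use $T=[-1,1]$, $\bar f(x)=\frac12|x|^2-x_1$ and $\bar x=0$. In both, $\bar x$ is the unique solution and $t=0$ is the only active index. It has defect one, and (CQ) and (SO) hold. Neither the reduction ansatz nor the classical Nürnberger condition is satisfied.

**Example 4.5.** Let $n=4$ and $\bar g(x,t)=x_1+x_2t+x_3t^2+x_4t^3-t^4$. If $k\ge4$, then $m(0)=2$, the index is not wild, and $a_0(0),a_1(0)$ are independent. So $S$ is Lipschitz near $\bar p$.

If $k\in\{2,3\}$, the index is flat, and $r(0)=k$ defines a saturated pattern of size less than $4$. So $S$ is not pseudo-Lipschitz. Thus stability depends on the smoothness of the perturbations.

**Example 4.6.** Let $n=2$ and $\bar g(x,t)=x_1+x_2t^2-t^4$. Here $a_1(0)=0$, so (N1) fails for every $k$. The instability is already visible in the polynomial family
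$$\min\ \bar f(x)-\tfrac12\delta^2x_2\quad\text{subject to}\quad x_1+x_2t^2\le t^2(t-\delta)^2+\theta t\quad(t\in T).$$
For small $\delta>0$ and $\theta=0$, the solution is $0$. The indices $0$ and $\delta$ are active and nondegenerate, each with weight $1/2$. Differentiating the two active constraints gives $\partial x_2/\partial\theta=1/\delta$, which is unbounded as $\delta\downarrow0$.

## 5. Special cases

We first turn to prescribed parametrizations, as considered in [9].

**Proposition 5.1.** *Let $\lambda$ range over a metric space, and let $\mathcal S(\lambda)$ be the set of minimizers of $f_\lambda$ on $\{x\in\mathbb R^n\mid g_\lambda(x,\cdot)\le0\}$. Suppose that the restrictions $p_\lambda$ of the data to $B$ belong to $P$. Suppose that $\lambda\mapsto p_\lambda$ is continuous at $\bar\lambda$ and Lipschitz near $\bar\lambda$ with respect to $\|\cdot\|_*$. Let $\bar x\in\mathcal S(\bar\lambda)\cap\operatorname{int}B$ satisfy* (CQ), (N1), (N2) *and* (SO). *If $\mathcal S$ is inner semicontinuous at $(\bar\lambda,\bar x)$, then it is pseudo-Lipschitz there.*

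*Proof.* Inner semicontinuity provides a solution near $\bar x$ for every $\lambda$ near $\bar\lambda$. All such solutions are stationary by (CQ). Apply Theorem 3.1. □

The hypotheses on $\lambda\mapsto p_\lambda$ hold when $\lambda$ is finite-dimensional and the data are jointly of class $C^k$.

The classical Nürnberger condition says that no KKT set has fewer than $n$ elements. It implies (N2) directly and (N1) by Carathéodory's theorem, and it makes (SO) vacuous. So for the present class of data and perturbations, Proposition 5.1 contains [9, Proposition 5.1]. The results of [9] also cover data that are not smooth in $t$, which ours do not.

In the absence of wild indices, smooth finite-dimensional families already detect every instability.

**Proposition 5.2.** *Let $\bar f$ and $\bar g$ be of class $C^\infty$, and suppose that no active index is wild. If statement* (c) *of Theorem 4.1 fails, there is a finite-dimensional space $P_0$ of $C^\infty$ pairs such that the restriction of $S$ to $\bar p+P_0$ is not pseudo-Lipschitz at $(\bar p,\bar x)$.*

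*Proof.* It suffices to check that the proof of (a)⇒(c) can be carried out with perturbations from one such space. Every active index is isolated in $\bar T$, so $\bar T$ is finite. Steps 2 and 3 are not needed.

The objective is perturbed only by quadratic polynomials, and Lemma 4.2 perturbs $g$ only by constants. In Lemma 4.3, embed $T$ in a Euclidean space. Then take $\omega=\prod_{t\in I}|\cdot-t|^2$, and take for $\alpha$ a polynomial map of degree at most $n$.

In Lemma 4.4, we can write $\hat s=\sigma^ju$ exactly, with $u\in C^\infty$. Use this $u$ and keep $\theta$ fixed. Then $s_\delta-\bar s$ stays in a fixed finite-dimensional space. Finally, Step 1 needs only finitely many functions $\beta$, and Step 4 needs only finitely many functions $\omega$. □

For $C^2$ perturbations, the criterion leaves little room between the two classical mechanisms.

**Corollary 5.3.** *Let $k=2$, and suppose that all active indices satisfy strict complementarity. Then $S$ is pseudo-Lipschitz at $(\bar p,\bar x)$ if and only if $S(\bar p)=\{\bar x\}$, conditions* (CQ) *and* (SO) *hold, and every KKT set $E$ has the following properties:*

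(i) *if $|E|\le n$, the vectors $a(t)$, $t\in E$, are linearly independent;*

(ii) *if $|E|<n$ and $E$ contains an index $t$ of positive defect, then $\kappa(t)=1$, $|E|=n-1$, and $a_1(t)\notin\operatorname{span}a(E)$.*

*In particular, suppose that $|\bar T|\le n-2$. Then $S$ is pseudo-Lipschitz at $(\bar p,\bar x)$ if and only if the solution is unique, the reduction ansatz holds, the active gradients are independent, and* (SO) *holds.*

*Proof.* Every index of positive defect is flat, and $m(t)=2$ exactly when $\kappa(t)=1$. Hence (N2) says that a KKT set containing $t$ has at least $n-1$ elements if $\kappa(t)=1$, and at least $n$ elements if $\kappa(t)\ge2$.

Under (N2), a pattern of size at most $n$ that takes the value $2$ does so exactly once, and its support has $n-1$ elements. So (N1) and (N2) together are equivalent to (i) and (ii), and Theorem 4.1 applies. For the last assertion, note that $\bar T$ is itself a KKT set under (CQ), and that independence of the active gradients implies (CQ). □

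We finish with a classical linear problem. For $b\in C^1[-1,1]$, let $A_n(b)$ be the polynomial of degree less than $n$ that lies below $b$ and has the largest integral. Bojanic and DeVore [2] proved that it is unique. The following estimate is global and needs no assumption on the points of contact.

**Corollary 5.4.** *For each $n\ge2$ there is a constant $C_n$ such that, for all $b_1,b_2\in C^{\lfloor n/2\rfloor+1}[-1,1]$,*
$$\|A_n(b_1)-A_n(b_2)\|_\infty\le C_n\|b_1-b_2\|_{C^{\lfloor n/2\rfloor}}.$$

*Proof.* Put $k=\lfloor n/2\rfloor+1$ and $a(t)=(1,t,\dots,t^{n-1})$. Take $f(x)=-\int_{-1}^1\langle a(t),x\rangle\,dt$ and $g(x,t)=\langle a(t),x\rangle-b(t)$. We apply Theorem 3.1 at $b=0$ and $\bar x=0$, where every index is active, flat and of defect one.

Condition (CQ) is clear, and (N1) expresses the solvability of Hermite interpolation.

Suppose that a KKT set $E$ has $i$ interior points and $e$ endpoints. Then $2i+e\ge n$. Otherwise some nonzero nonnegative polynomial of degree less than $n$ would vanish on $E$, and the KKT equation would force its integral to be zero. Thus $|E|\ge\lceil n/2\rceil$, and a saturated pattern has size at least $\lceil n/2\rceil-1+k=n$. This proves (N2).

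The same count shows that a nonzero polynomial $\langle a,\xi\rangle$ vanishing on the support of a multiplier has a simple zero at some interior point $t$ of that support. There $q_t(\xi)=\infty$, so (SO) holds.

Finally, $A_n(\theta b)=\theta A_n(b)$ for $\theta>0$. Given $b_1,b_2$, apply Theorem 3.1 to $\theta b_1,\theta b_2$ with $\theta$ small, and divide by $\theta$. □

## References

[1] M. Benko and R. T. Rockafellar, *Primal-dual stability in local optimality*, arXiv:2401.00601.

[2] R. Bojanic and R. DeVore, *On polynomials of best one sided approximation*, Enseign. Math. **12** (1966), 139–164.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] M. J. Cánovas, D. Klatte, M. A. López and J. Parra, *Metric regularity in convex semi-infinite optimization under canonical perturbations*, SIAM J. Optim. **18** (2007), 717–732.

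[5] M. Christ, *Hilbert transforms along curves. I. Nilpotent groups*, Ann. of Math. **122** (1985), 575–596.

[6] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim. **6** (1996), 1087–1105.

[7] H. Gfrerer and J. V. Outrata, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684.

[8] R. Hettich and K. O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Rev. **35** (1993), 380–429.

[9] N. Q. Huy, M. M. Wong and J.-C. Yao, *Necessary optimality condition and stability in nonlinear semi-infinite optimization*, J. Nonlinear Convex Anal. **15** (2014), 765–785.

[10] D. Klatte, *Stable local minimizers in semi-infinite optimization: regularity and second-order conditions*, J. Comput. Appl. Math. **56** (1994), 137–157.

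[11] D. Klatte and B. Kummer, *Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities*, SIAM J. Optim. **16** (2005), 96–119.

[12] A. B. Levy, R. A. Poliquin and R. T. Rockafellar, *Stability of locally optimal solutions*, SIAM J. Optim. **10** (2000), 580–604.

[13] G. Nürnberger, *Unicity in semi-infinite optimization*, in Parametric Optimization and Approximation, Birkhäuser, Basel, 1985, pp. 231–247.

[14] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res. **5** (1980), 43–62.

[15] J.-J. Rückmann, *On existence and uniqueness of stationary points in semi-infinite optimization*, Math. Program. **86** (1999), 387–415.

[16] A. Shapiro, *On Lipschitzian stability of optimal solutions of parametrized semi-infinite programs*, Math. Oper. Res. **19** (1994), 743–752.
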